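# The cost of convexity in confidence regions for stochastic variational inequalities

Claude

*Autonomous unpublished manuscript*

The confidence region of Lu and Budhiraja for the normal map solution of a stochastic variational inequality (SVI) is a union of convex pieces, $2^q$ of them in a complementarity problem with $q$ weakly active constraints. Later work replaced it by a single ellipsoid with the same pointwise asymptotic coverage. We ask how far the shape can be simplified if coverage $1-\alpha$ must persist under perturbations of order $N^{-1/2}$, where $N$ is the sample size. We work in the affine Gaussian problem tangent to the SVI, where a recentered version of the original region has minimax volume. Consider complementarity problems of fixed dimension at least $q+2$, with identity covariance, Jacobian norm at most one and injectivity modulus at least $\delta$. Allowing only $m$ convex pieces multiplies the minimax volume by a factor whose exact worst-case order is $\delta^{-j}$, or $\delta^{-j/2}$ for monotone problems. Here $j=\lceil\log_2((1-\alpha)2^q/m)\rceil$, and the logarithm is assumed positive and not an integer. With linearly dependent constraints, no fixed number of pieces keeps the factor bounded, even in $\mathbb R^3$. Good conditioning does not remove the loss. For the product of $k$ copies of any problem whose normal map is nonlinear with constant Jacobian determinant, the cost of convexity is exponential in $k$.

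*Key words:* stochastic variational inequalities; confidence regions; normal map; minimax volume; convexity; lower bounds

*MSC2020 Subject Classification:* Primary: 90C33, 62F25; Secondary: 90C15, 62C20, 52A40

## 1. Introduction.

The subject of this paper is the shape of confidence regions for a stochastic variational inequality (SVI). Given a polyhedral convex set $S\subset\mathbb R^n$, a random vector $\xi$ and a function $f_0(x)=E[F(x,\xi)]$, the SVI asks for a point $x_0\in S$ with

$$0\in f_0(x_0)+N_S(x_0),$$

where $N_S$ denotes the normal cone. Equivalently, $z_0=x_0-f_0(x_0)$ is a zero of the normal map $z\mapsto f_0(\Pi_S(z))+z-\Pi_S(z)$, where $\Pi_S$ is the Euclidean projector. The sample average approximation (SAA) replaces $f_0$ by an average $f_N$ over $N$ independent observations. We write $z_N$ for the resulting zero and $x_N=\Pi_S(z_N)$.

Let $L=df_0(x_0)$, let $K$ be the critical cone at $z_0$, and let $\Sigma$ be the covariance matrix of $F(x_0,\xi)$. The directional derivative of the normal map at $z_0$ is

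$$L_K(h)=L\,\Pi_K(h)+h-\Pi_K(h).$$

Suppose that $L_K$ is a homeomorphism and $\Sigma$ is nonsingular. Under smoothness and moment conditions, Lu and Budhiraja [14] construct an asymptotically exact confidence region for $z_0$. It is a computable approximation of what they call the ideal region,

$$\{z : N\,\|\Sigma^{-1/2}L_K(z_N-z)\|^2\le r^2\}, \tag{1}$$

where $r^2$ is the $1-\alpha$ quantile of the $\chi^2_n$ distribution. The set (1) has one convex piece for each linear piece of $L_K$. In a complementarity problem with $q$ weakly active constraints there are $2^q$ of them.

Such a set is awkward to store and to optimize over, and much of the later work seeks simpler ones. Lu [13] showed that a single ellipsoid, built from the derivative of the SAA normal map at $z_N$, is also asymptotically exact. Intervals and further regions are developed in [10, 16], regions based on error bounds in [11], and ellipsoids based on stochastic approximation, under strict complementarity, in [21]. It is therefore natural to suspect that the pieces of (1) are an artifact of its construction.

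We show that they are not, once coverage is required to survive perturbations of order $N^{-1/2}$. We call this requirement *local validity*. It matters because no sample of size $N$ can tell with confidence a weakly active constraint from one whose slack or multiplier is of that order.

Our comparisons take place in the affine Gaussian SVI with data $(K,L,\Sigma)$. There, local validity alone costs nothing: a recentered version of (1) is locally valid, has the same expected volume as (1), and has minimax volume. Convexity alone also costs nothing, since Lu's ellipsoid has that expected volume too. The two requirements together can be very expensive.

Theorems 3.1 and 3.2 give the exact worst-case order of this expense for normalized complementarity problems of dimension at least $q+2$, in terms of the number of convex pieces and the injectivity modulus $\delta$ of $L_K$. If $\alpha<1/2$, each halving of the number of pieces, from $2^q$ down to one, costs a factor of order $\delta^{-1}$. For monotone problems it costs $\delta^{-1/2}$. The cost is unbounded whenever fewer than $(1-\alpha)2^q$ pieces are allowed, even for strongly convex quadratic programs. Theorem 3.3 shows that for general polyhedra no fixed number of pieces suffices. Theorem 3.4 gives a loss exponential in the dimension for product problems, including some whose condition number is arbitrarily close to one.

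It is known that directional differentiability obstructs regular estimation [8] and the standard bootstrap [6]. Local minimax bounds for point estimation have been obtained in [3, 4] under conditions that make the solution map smooth. We are not aware of an earlier lower bound on the volume of SVI confidence regions under a restriction on their shape.

Several of our tools are borrowed. Inverting a residual test goes back to Anderson and Rubin [1], and our benchmark is the classical minimaxity of the usual confidence ball [9, 20] after a change of variables. The identity in Lemma 5.1 underlies the transportation formula for monotone operators [2]. Lemma 6.2 starts from Murty's triangular matrix [17]; see [7] for symmetric examples with exponential behavior. Midpoints are used to obstruct representations by few convex sets in [15]. Section 6.4 uses a probabilistic form of that idea, guided by the theory of log-concave approximation [5].

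Section 2 defines the minimax volumes, and Section 3 states the results. Section 4 records the probability facts we need and establishes the benchmark. Section 5 proves the upper bounds and Section 6 the lower bounds. The appendix shows that the regions of Section 5 can be computed from SAA data for a general SVI.

The results have some limits. The constants in Theorems 3.2 and 3.3 depend on the dimension, and we have not optimized the rate in Theorem 3.4. Theorem 3.2 does not cover $q\ge n-1$. None of the lower bounds contradicts the pointwise exactness proved in [12, 13, 14].

All norms are Euclidean or spectral, $B$ is the closed unit ball, and $e_i$ is the $i$th coordinate vector. We write $v^+$ and $v^-$ for the positive and negative parts of $v$. A matrix $L$ is *monotone* if $\langle x,Lx\rangle\ge0$ for all $x$. The level $\alpha\in(0,1)$ is fixed.

## 2. Preliminaries.

### 2.1 Normal maps on cones.

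Let $K$ be a polyhedral convex cone. Each nonempty face $E$ of $K$ gives an *$n$-cell* $E+N_K(\operatorname{ri}E)$. These cones subdivide $\mathbb R^n$. On the cell of $E$, the map $L_K$ agrees with the *selection matrix* $LQ+I-Q$, where $Q$ is the orthogonal projector onto the span of $E$. The map $L_K$ is a homeomorphism exactly when the determinants of the selection matrices share a nonzero sign [18]. Its *injectivity modulus* is the infimum of $\|L_K(z)-L_K(z')\|/\|z-z'\|$ over $z\ne z'$.

For a polyhedron $S$, the critical cone at $z$ is $K(z)=T_S(\Pi_S(z))\cap\{z-\Pi_S(z)\}^\perp$, where $T_S$ is the tangent cone. For all sufficiently small $v$ one has [14, Section 5.2]

$$\Pi_S(z+v)=\Pi_S(z)+\Pi_{K(z)}(v). \tag{2}$$

Put $q(K)=\dim K-\dim(K\cap -K)$. We call $K$ *simplicial* if

$$K=\{x:\langle a_i,x\rangle\le0\ \ (i\le q),\quad \langle a_i,x\rangle=0\ \ (q<i\le q')\} \tag{3}$$

with $a_1,\dots,a_{q'}$ linearly independent. In that case $q(K)=q$, and $K$ has $2^q$ $n$-cells. If the constraints active at $x_0$ have linearly independent normals, the critical cone is simplicial and $q$ counts the weakly active constraints.

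**Lemma 2.1** *If $\|L\|\le1$, then $L_K$ is Lipschitz with constant 2. If $L$ is symmetric with eigenvalues in $[\mu,1]$, where $\mu>0$, then the injectivity modulus of $L_K$ is at least $\mu/3$, and every selection matrix has determinant at least $\det L$.*

**Proof.** The first claim holds because $\Pi_K$ and $I-\Pi_K$ are nonexpansive. For the second, write $x=\Pi_K(z)$ and $y=L_K(z)$, and likewise for $z'$. Monotonicity of the normal cone gives $\mu\|x-x'\|^2\le\langle x-x',y-y'\rangle$. Since $z=y+(I-L)x$, we get $\|z-z'\|\le(1+2/\mu)\|y-y'\|$. Finally, $\det(LQ+I-Q)$ is the determinant of the compression of $L$ to the range of $Q$. It is at least $\det L$ by eigenvalue interlacing, because no eigenvalue of $L$ exceeds one. ∎

### 2.2 Gaussian problems and minimax volume.

A *Gaussian problem* is a triple $(K,L,\Sigma)$ in which $K$ is a polyhedral convex cone, $L_K$ is a homeomorphism and $\Sigma$ is symmetric positive definite. It stands for the family of SVIs

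$$S=K,\qquad F(x,\xi)=Lx-\xi,\qquad \xi\sim\mathcal N\big(L_K(h)/\sqrt N,\ \Sigma\big),\qquad h\in\mathbb R^n.$$

The normal map solution is $h/\sqrt N$. For $h=0$, this SVI satisfies all the assumptions of [14] and has critical cone $K$. Let $P_{N,h}$ be the law of the sample, and put $\Psi=\Sigma^{-1/2}L_K$. If $\bar\xi$ is the sample mean, then

$$Y=\sqrt N\,\Sigma^{-1/2}\bar\xi\ \sim\ \mathcal N(\Psi(h),I)$$

is a sufficient statistic.

A *procedure* is a sequence of random closed sets $R_N$, depending measurably on the sample and on auxiliary randomization. It may use $K$, $L$ and $\Sigma$. We describe it through $C_N=\sqrt N R_N$. It is *locally valid* if

$$\liminf_{N\to\infty}P_{N,h}(h\in C_N)\ge1-\alpha\quad\text{for each }h\in\mathbb R^n.$$

Uniform asymptotic validity over any model containing these shifts implies local validity. A procedure *has $m$ pieces* if each $C_N$ is a union of at most $m$ closed convex sets. Define

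$$V_m=\inf\ \sup_{h}\ \limsup_{N\to\infty}E_{N,h}[\operatorname{vol}C_N],$$

with the infimum over locally valid procedures that have $m$ pieces. Define $V_\infty$ in the same way, with no restriction on shape.

Let $J^*$ be the largest value of $|\det A|^{-1}$ among the matrices $A$ representing $\Psi$ on the $n$-cells, and set

$$V^*=J^*\operatorname{vol}(rB),\qquad V^0=\operatorname{vol}\Psi^{-1}(rB)\le V^*.$$

Thus $V^0$ is $N^{n/2}$ times the volume of (1).

**Proposition 2.1** *The region $C^*=\Psi^{-1}(Y+rB)$ has coverage $1-\alpha$ for all $h$ and $N$, and has one convex piece for each $n$-cell. Its volume never exceeds $V^*$, and its expected volume at $h=0$ is $V^0$. Moreover, $V_\infty=V^*$.*

The proof is in Section 4. The ratio $V_m/V^*$ is therefore the cost of allowing only $m$ pieces.

## 3. Main results.

We first bound the cost from above. Let $\delta$ be a positive lower bound for the injectivity modulus of $L_K$, and let $\chi$ be the condition number of $\Sigma^{1/2}$. Put

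$$\omega=1+\chi\,\|I-L\|\,\delta^{-\nu},\qquad \nu=\begin{cases}1/2&\text{if $L$ is monotone},\\ 1&\text{otherwise.}\end{cases}$$

**Theorem 3.1** *Let $(K,L,\Sigma)$ be a Gaussian problem and $q=q(K)$.*

*(a) $V_1\le2^{n/2}\omega^qV^*$.*

*(b) If $K$ is simplicial, $0\le j\le q$ and $m>(1-\alpha)2^{q-j}$, then $V_m\le C\omega^jV^*$, where $C$ depends only on $n,q,m,\alpha$.*

The next theorem shows that both the exponent and the threshold on $m$ are sharp.

**Theorem 3.2** *Let $n\ge q+2$, $K=\mathbb R^{n-q}\times\mathbb R^q_+$ and $\Sigma=I$. Let $m$ and $j$ be positive integers with*

$$m2^{j-1}<(1-\alpha)2^q<m2^j. \tag{4}$$

*For $0<\delta\le1$, let $\mathcal L(\delta)$ consist of the matrices $L$ with $\|L\|\le1$ for which $L_K$ has injectivity modulus at least $\delta$. Then, with constants depending only on $n,q,m,\alpha$,*

$$\sup_{L\in\mathcal L(\delta)}\frac{V_m}{V^*}\asymp\delta^{-j},\qquad\qquad \sup_{L\in\mathcal L(\delta),\ L\text{ monotone}}\frac{V_m}{V^*}\asymp\delta^{-j/2}.$$

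*The second relation also holds over symmetric positive definite $L\in\mathcal L(\delta)$.*

*The loss already occurs at $h=0$. There is $c>0$ such that, for all small $\delta$, each of these classes contains a matrix for which every locally valid procedure with $m$ pieces satisfies*

$$\liminf_{N\to\infty}P_{N,0}\big(\operatorname{vol}C_N\ge c\,\delta^{-\nu j}V^*\big)\ge c. \tag{5}$$

*Here $\nu=1$ for the unrestricted class and $\nu=1/2$ for the other two.*

At $\alpha=0.05$, for example, a cost bounded independently of $\delta$ requires at least 95% as many pieces as (1) has. The theorem also applies to mixed-integer convex descriptions, since one with $i$ binary variables defines a union of at most $2^i$ convex sets. For $\alpha<1/2$ and $0\le i<q$, condition (4) holds with $m=2^i$ and $j=q-i$.

The loss does not depend on using $z_0$ as the target. A procedure is *locally valid for $x_0$* if it meets the coverage requirement with $\Pi_K(h)$ in place of $h$ as the point to be covered. The region $\Pi_K(C^*)$ has this property, and its volume is at most $V^*$.

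**Corollary 3.1** *Let $n=q+2$, $q\ge1$ and $\alpha<1/2$. For the matrices constructed in Theorem 3.2, every convex procedure that is locally valid for $x_0$ satisfies (5) with $j=q$.*

When the constraints are linearly dependent, adding pieces may help very little.

**Theorem 3.3** *For each $n\ge3$ and $m\ge1$ there is $c>0$ with the following property. For all small $\delta$ there is a Gaussian problem $(K,L,I)$ in $\mathbb R^n$, with $L$ diagonal and positive definite, $\|L\|\le1$ and injectivity modulus at least $\delta$, such that*

$$V_m\ge c\,\delta^{-(n-2)/2}\,V^*.$$

For comparison, Theorem 3.1(a) bounds the cost of a single convex piece in this class by a multiple of $\delta^{-n/2}$.

The preceding examples are ill conditioned. Our last result keeps the conditioning fixed and lets the dimension grow. The *$k$-fold product* of a Gaussian problem has cone $K^k$ and block diagonal matrices with $k$ blocks equal to $L$ and $\Sigma$, respectively.

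**Theorem 3.4** *Take a Gaussian problem in $\mathbb R^d$ whose selection matrices all have the same determinant, and consider its $k$-fold products.*

*If $L_K$ is linear, then $V_1=V^*$ for all $k$.*

*If $L_K$ is not linear, there is $c>0$ such that the following holds for all large $k$. There is a probability measure $\pi$ on $\mathbb R^{dk}$ for which every procedure with $m\le e^{ck}$ pieces satisfies, for every $N$,*

$$\int P_{N,h}\big(h\in C_N,\ \operatorname{vol}C_N\le e^{ck}V^*\big)\,\pi(dh)\le e^{-ck}. \tag{6}$$

*Consequently, $V_m\ge(1-\alpha-e^{-ck})\,e^{ck}\,V^*$.*

**Example 3.1** For $b\ne0$, let

$$K=\mathbb R\times\mathbb R_+,\qquad L=\Sigma=\begin{bmatrix}1&b\\ b&1+b^2\end{bmatrix}.$$

This is a least squares problem with one sign constraint. The two selection matrices are distinct and have determinant one, so Theorem 3.4 applies. The condition number of $L$ tends to one as $b\to0$.

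In the products of this problem, the region (1), the region $C^*$ and Lu's ellipsoid (with $\Sigma$ known) all have rescaled volume exactly $V^*$. The coverage of $C^*$ is $1-\alpha$ at every $h$. By (6), the coverage of the ellipsoid is at most $e^{-ck}$ at some $h$, and so is that of any other convex region of this volume.

## 4. Probability background.

We use three elementary facts. First, by Fatou's lemma, a locally valid procedure satisfies

$$\liminf_{N\to\infty}\int P_{N,h}(h\in C_N)\,\pi(dh)\ge1-\alpha \tag{7}$$

for every probability measure $\pi$. Second, sufficiency of $Y$ gives

$$|P_{N,h}(\mathcal E)-P_{N,0}(\mathcal E)|\le\|\Psi(h)\|\quad\text{for every event }\mathcal E. \tag{8}$$

Third, suppose that $h$ is random with $\Psi(h)\sim\mathcal N(\theta_*,\tau^2I)$, and put $\kappa=\tau^2/(1+\tau^2)$. Given the data, by which we mean the sample and the auxiliary randomization,

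$$\Psi(h)\sim\mathcal N(\mu,\kappa I),\qquad \mu=\theta_*+\kappa(Y-\theta_*). \tag{9}$$

Unconditionally, $\mu\sim\mathcal N(\theta_*,\kappa\tau^2I)$.

**Proof of Proposition 2.1.** We have $h\in C^*$ exactly when $\|Y-\Psi(h)\|\le r$, which has probability $1-\alpha$. The intersection of $C^*$ with an $n$-cell is convex because $\Psi$ is linear there.

Let $J$ be the absolute Jacobian determinant of $\Psi^{-1}$. Then $\operatorname{vol}C^*=\int_{Y+rB}J\le V^*$, and

$$E_{N,0}[\operatorname{vol}C^*]=\int J(\theta)\,P_{N,0}(\|\theta-Y\|\le r)\,d\theta.$$

The first factor is constant on rays. The second is radial and has integral $\operatorname{vol}(rB)$. So the expectation is $\operatorname{vol}(rB)$ times the spherical average of $J$, which is $V^0$. (Lu's ellipsoid has volume $J(Y)\operatorname{vol}(rB)$, and hence the same expectation.)

It remains to prove $V_\infty\ge V^*$. Take a locally valid procedure with $V=\sup_h\limsup_NE_{N,h}[\operatorname{vol}C_N]<\infty$, and an $n$-cell $P$ at which $J^*$ is attained. Use the prior in (9), with $\theta_*$ so deep inside the cone $\Psi(P)$ that $h\notin P$ has probability at most $1/\tau$.

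Let $\Gamma_\kappa(v)$ be the $\mathcal N(0,\kappa I)$ measure of the centered ball of volume $v$. This function is increasing, concave and bounded. No set of volume $v$ has measure greater than $\Gamma_\kappa(v)$ under $\mathcal N(\mu,\kappa I)$. Since $\operatorname{vol}\Psi(C_N\cap P)\le\operatorname{vol}(C_N)/J^*$, Jensen's inequality gives

$$\int P_{N,h}(h\in C_N)\,\pi(dh)\le\frac1\tau+\int\Gamma_\kappa\big(E_{N,h}[\operatorname{vol}C_N]/J^*\big)\,\pi(dh).$$

By (7) and the reverse Fatou lemma, $1-\alpha\le1/\tau+\Gamma_\kappa(V/J^*)$. Letting $\tau\to\infty$ yields $V/J^*\ge\operatorname{vol}(rB)$. ∎

## 5. Regions with few convex pieces.

We merge pieces of $C^*$ by taking convex hulls.

### 5.1 Convex hulls of inverse images.

**Lemma 5.1** *Suppose that $L_K$ has injectivity modulus at least $\delta$. Let $E$ be a convex set contained in a ball of radius $\rho$, and let $W=\operatorname{span}K\cap(K\cap-K)^\perp$. For each $\bar z\in\operatorname{conv}L_K^{-1}(E)$ there is $e\in W$ with*

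$$L_K(\bar z)\in E+(I-L)e,\qquad \|e\|\le\rho\,\delta^{-\nu}.$$

**Proof.** Write $\bar z=\sum_at_az^a$ as a convex combination with $y^a=L_K(z^a)\in E$. Put $x^a=\Pi_K(z^a)$ and $w^a=z^a-x^a$. Then $w^a$ lies in the polar cone $K^\circ$, and $\langle x^a,w^a\rangle=0$. Let bars denote averages with the weights $t_a$. Put $x=\Pi_K(\bar z)$, $w=\bar z-x$ and

$$e=\bar x-x=w-\bar w.$$

The two expressions for $e$ show that $e\in W$. Since $L_K=I+(L-I)\Pi_K$, we have $L_K(\bar z)=\bar y+(I-L)e$, with $\bar y\in E$. Next,

$$\|e\|^2=\langle\bar x-x,\,w-\bar w\rangle\le-\langle\bar x,\bar w\rangle=\frac12\sum_{a,b}t_at_b\langle x^a-x^b,\,w^a-w^b\rangle.$$

Each inner product on the right is at most $\|z^a-z^b\|^2\le\delta^{-2}\|y^a-y^b\|^2$. If $L$ is monotone, the identity $w^a=y^a-Lx^a$ shows that it is also at most

$$\langle x^a-x^b,\,y^a-y^b\rangle\le\delta^{-1}\|y^a-y^b\|^2.$$

Finally, $\frac12\sum_{a,b}t_at_b\|y^a-y^b\|^2=\sum_at_a\|y^a-\bar y\|^2\le\rho^2$. ∎

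### 5.2 Proof of Theorem 3.1.

(a) Apply Lemma 5.1 with $E=\Sigma^{1/2}(Y+rB)$ and $\rho=r\|\Sigma^{1/2}\|$. Since $\dim W=q$, there is a subspace $W'$ of dimension at most $q$ such that

$$\Psi(\operatorname{conv}C^*)\subset Y+r\big(B+(\omega-1)(B\cap W')\big).$$

The set in parentheses lies in $\omega(B\cap W')+(B\cap W'^\perp)$. Moreover, $(B\cap W')+(B\cap W'^\perp)\subset\sqrt2B$. Therefore

$$\operatorname{vol}\operatorname{conv}C^*\le2^{n/2}\omega^qV^*. \tag{10}$$

The region $\operatorname{conv}C^*$ is locally valid, which proves (a).

(b) Write $K$ as in (3). Index its $n$-cells by the sets $T\subset\{1,\dots,q\}$ of inequalities that are active on the corresponding faces. For $H\subset\{j+1,\dots,q\}$, let $\mathcal U_H$ be the union of the cells with $T\setminus\{1,\dots,j\}=H$.

By linear independence, some $x\in K$ has exactly $\{1,\dots,j\}\cup H$ as its active inequalities. The point $z=x+\sum_{i\in H}a_i$ lies in every cell of $\mathcal U_H$. The critical cone $K_H$ of $K$ at $z$ keeps the first $j$ inequalities, turns those in $H$ into equalities and drops the other inequalities. In particular, $q(K_H)=j$.

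By (2), $L_K(z+v)=L_K(z)+L_{K_H}(v)$ for small $v$. By positive homogeneity, it follows that $L_{K_H}$ has injectivity modulus at least $\delta$ and that its selection matrices are among those of $L_K$. It also agrees with $L_K$ on $\mathcal U_H$, because $L_K$ is linear on each cell containing $z$. Applying (10) to $K_H$ gives

$$\operatorname{vol}\operatorname{conv}(C^*\cap \mathcal U_H)\le2^{n/2}\omega^jV^*. \tag{11}$$

If $m\ge2^{q-j}$, take the union of these $2^{q-j}$ convex hulls. Otherwise, choose $m$ of the sets $H$ uniformly at random, independently of the sample. Replace $r$ by the $(1-\alpha)2^{q-j}/m$ quantile $r'$ of the norm of a standard normal vector, which is finite by the hypothesis on $m$. The union of the chosen hulls has coverage at least $1-\alpha$ and volume at most $m(r'/r)^n2^{n/2}\omega^jV^*$. ∎

### 5.3 Computation from SAA solutions.

These regions do not require knowledge of $K$, $L$ or $\Sigma$. For a general SVI, let $L_N=df_N(x_N)$, and let $\Sigma_N$ be the sample covariance matrix of $F(x_N,\xi)$. Define

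$$A_N(z)=f_N(x_N)+L_N(\Pi_S(z)-x_N)+z-\Pi_S(z),$$

$$R_N^*=\{z:\ \|z-z_N\|\le N^{-1/3},\ \ N\|\Sigma_N^{-1/2}A_N(z)\|^2\le r^2\}.$$

The set $R_N^*$ meets each $n$-cell of the normal manifold of $S$ in a convex piece. Partition these pieces into at most $m$ groups so as to minimize the total volume of the groups' convex hulls. Let $R_N^m$ be the union of those hulls.

**Proposition 5.1** *Suppose that Assumptions 3.1–3.3 of [14] hold. Replace $F$ by $F-\vartheta_N/\sqrt N$ for a bounded sequence $\vartheta_N$, and let $z^N$ be the true normal map solution near $z_0$. Then*

$$P(z^N\in R_N^*)\to1-\alpha,\qquad N^{n/2}\operatorname{vol}R_N^*\le V^*+o_p(1).$$

*Suppose also that $j=q(K)$, or that $K$ is simplicial and $0\le j\le q(K)$. Then, for $m=2^{q(K)-j}$,*

$$N^{n/2}\operatorname{vol}R_N^m\le m2^{n/2}\omega^jV^*+o_p(1).$$

*Here $\omega$ is taken with $\nu=1/2$ if $L+L^T$ is positive definite, and with $\nu=1$ otherwise.*

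The proof is in Appendix A.

## 6. Lower bounds.

### 6.1 Bent planes.

The examples for Theorems 3.2 and 3.3 contain a large piecewise planar surface whose points are statistically almost indistinguishable. A convex set that covers many of its flat parts must be large in additional directions.

Write $n=p+2$, and fix matrices $\phi_1,\dots,\phi_k\in\mathbb R^{p\times2}$. The *rank* of a nonempty set $A\subset\{1,\dots,k\}$ is the dimension of the span of the columns of all the differences $\phi_l-\phi_{l'}$ with $l,l'\in A$.

**Lemma 6.1** *Fix open discs $U_1,\dots,U_k\subset\mathbb R^2$, a number $\Lambda>0$, and positive integers $m,g,j$ with $mg<(1-\alpha)k$. Suppose that every set of more than $g$ indices has rank at least $j$. Then there is $c>0$, depending only on these data, the matrices $\phi_l$ and $\alpha$, with the following property.*

*Let $(K,L,I)$ be a Gaussian problem with $\|L\|\le1$, and let $\epsilon,t>0$ satisfy*

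$$\|L_K(s/\epsilon,\ t\phi_ls)\|\le\Lambda\quad\text{for all $l$ and all }s\in U_l. \tag{12}$$

*Then every locally valid procedure with $m$ pieces satisfies*

$$\liminf_{N\to\infty} P_{N,0}\big(\operatorname{vol}C_N\ge c\,\epsilon^{-2}t^j\big)\ge c.$$

**Proof.** Define $\eta>0$ by $(m+2)\eta=1-\alpha-mg/k$, and put $\beta=\eta/(\Lambda+2)$. Draw $l$ uniformly, then $s$ uniformly from $U_l$, and independently $\zeta$ uniformly from the unit ball $B^p$ of $\mathbb R^p$. Let $\pi$ be the law of

$$h=\beta\,(s/\epsilon,\ t\phi_ls+\zeta).$$

By (12) and Lemma 2.1, $\|L_K(h)\|\le\eta$ almost surely.

We claim that there is $c_1>0$ such that every closed convex set $C$ satisfies

$$\pi(C)>g/k+\eta\quad\Longrightarrow\quad\operatorname{vol}C\ge c_1\epsilon^{-2}t^j. \tag{13}$$

We may assume that $C$ is bounded. Let $A$ be the set of indices $l$ for which the conditional probability of $C$ given $l$ exceeds $\eta$. Then $\pi(C)\le|A|/k+\eta$, so $|A|>g$ and $A$ has rank at least $j$.

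For $l\in A$, the set

$$C_l=\{(s,\zeta)\in U_l\times B^p:\ \beta(s/\epsilon,\ t\phi_ls+\zeta)\in C\}$$

is convex and occupies at least a fraction $\eta$ of a fixed bounded set. Its width in every direction is therefore bounded below. Hence $C_l-C_l\supset\rho B$ for some $\rho>0$ independent of $C$, $\epsilon$ and $t$.

Fix $l_0\in A$, and let $\tilde C$ be the image of $(C-C)/(\beta\rho)$ under the linear map

$$(u,v)\mapsto(\epsilon u,\ v-t\epsilon\,\phi_{l_0}u),$$

which has determinant $\epsilon^2$. The set $\tilde C$ is convex and symmetric. It contains $(s,\ t(\phi_l-\phi_{l_0})s+\zeta)$ whenever $l\in A$ and $\|(s,\zeta)\|\le1$.

Choose linearly independent vectors $d_i=(\phi_{l_i}-\phi_{l_0})s^i$ for $i=1,\dots,j$, with $l_i\in A$ and $s^i\in\{e_1,e_2\}$. Complete them to a basis of $\mathbb R^p$ with $p-j$ coordinate vectors $\zeta^i$. Then $\tilde C$ contains the $n$ vectors

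$$(e_1,0),\qquad(e_2,0),\qquad(s^i,td_i),\qquad(0,\zeta^i)$$

and their negatives. Their determinant is $t^j$ times a nonzero number drawn from a fixed finite set. So $\operatorname{vol}(C-C)$ is at least a constant times $\epsilon^{-2}t^j$. The Rogers–Shephard inequality $\operatorname{vol}(C-C)\le\binom{2n}{n}\operatorname{vol}C$ for convex bodies [19] now gives (13).

If $\operatorname{vol}C_N<c_1\epsilon^{-2}t^j$, then (13) applied to each piece gives $\pi(C_N)\le mg/k+m\eta$. By (8),

$$\int P_{N,h}(h\in C_N)\,\pi(dh)\le\eta+E_{N,0}[\pi(C_N)]\le\frac{mg}{k}+(m+1)\eta+P_{N,0}\big(\operatorname{vol}C_N\ge c_1\epsilon^{-2}t^j\big).$$

By (7), the lower limit of the last probability is at least $\eta$. Take $c=\min(c_1,\eta)$. ∎

### 6.2 Complementarity problems.

For $\sigma\in\{0,1\}^q$, let $Q_\sigma=\operatorname{diag}(\sigma)$. For a matrix $M\in\mathbb R^{q\times q}$, let $M_\sigma=MQ_\sigma+I-Q_\sigma$. These are the selection matrices of the normal map $M_+(v)=Mv^+-v^-$.

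**Lemma 6.2** *There are a symmetric matrix $M$ with eigenvalues in $[1/4,3/4]$ and a matrix $G\in\mathbb R^{q\times2}$ with $\|G\|\le1/4$, such that the matrices $\phi_\sigma=M_\sigma^{-1}G$ have the following properties.*

*(i) For each $\sigma$ there is an open disc $U_\sigma$ on which $(\phi_\sigma s)_i>0$ if $\sigma_i=1$, and $(\phi_\sigma s)_i<0$ if $\sigma_i=0$.*

*(ii) Every nonempty set $A\subset\{0,1\}^q$ has rank at least $\log_2|A|$, both for the family $(\phi_\sigma)$ and for the family $(Q_\sigma\phi_\sigma)$.*

**Proof.** We first obtain (i) and (ii) with a triangular matrix $T$ in place of $M$. Let $T$ have entries $1/2$ on the diagonal, 1 below it and 0 above it. Let the $i$th row of $G$ be $(1,\ 1-2^{1-i})$.

Suppose that $T_\sigma v=Gs$. Put $\lambda_i=v_i/2$ if $\sigma_i=1$, and $\lambda_i=v_i$ otherwise. Subtracting consecutive rows gives

$$\lambda_1=s_1,\qquad\lambda_{i+1}=2^{-i}s_2-(2\sigma_i-1)\lambda_i. \tag{14}$$

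Take $s_2=1$. The $i$th step of (14) maps the open half of $(-2^{1-i},2^{1-i})$ that has the sign prescribed by $\sigma_i$ onto $(-2^{-i},2^{-i})$. We may therefore choose $\lambda_q$ with the prescribed sign and solve backwards. This gives one point $s$ at which all the required strict inequalities hold, and (i) follows.

By (14), $\lambda_i$ is a nonzero linear form in $s$ that depends only on $\sigma_1,\dots,\sigma_{i-1}$. Row $i$ of $\phi_\sigma$ is $2\lambda_i$ or $\lambda_i$, and row $i$ of $Q_\sigma\phi_\sigma$ is $2\lambda_i$ or 0, according as $\sigma_i$ is 1 or 0.

Let $|A|\ge2$, and let $i$ be the first coordinate that is not constant on $A$. Split $A$ according to that coordinate, and let $A'$ be the larger part. In either family, every difference within $A'$ has zero $i$th row, while some difference within $A$ does not. So the rank of $A$ exceeds that of $A'$, and (ii) follows by induction.

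Properties (i) and (ii) amount to finitely many strict inequalities and lower bounds on ranks, so they survive small perturbations of $T$. They also survive the replacement of $(T,G)$ by $(DTD^{-1},DG)$ for a positive diagonal matrix $D$, which replaces $\phi_\sigma$ by $D\phi_\sigma$.

For small $\eta>0$, change the entries above the diagonal to $T_{ik}=\eta^{2(k-i)}$, and take $D=\operatorname{diag}(\eta,\dots,\eta^q)$. Then $M=DTD^{-1}$ has diagonal entries $1/2$ and off-diagonal entries $\eta^{|i-k|}$. It is symmetric, and for small $\eta$ its eigenvalues lie in $[1/4,3/4]$ and $\|DG\|\le1/4$. ∎

**Proof of Theorem 3.2.** The upper bounds follow from Theorem 3.1(b), since $\omega\le3\delta^{-\nu}$. For $\delta$ bounded away from zero, $L=I$ gives the lower bounds. It remains to prove (5) for small $\delta$.

We treat $n=q+2$. For larger $n$, add free variables, extend $L$ by an identity block and extend each $\phi_\sigma$ by zero rows.

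Take $M$ and $G$ from Lemma 6.2. By (i),

$$M_+(\phi_\sigma s)=Gs\qquad\text{for }s\in U_\sigma. \tag{15}$$

By (ii) and (4), the combinatorial hypotheses of Lemma 6.1 hold with $k=2^q$ and $g=2^{j-1}$. Let $\epsilon$ be small. The constants below do not depend on $\epsilon$.

*The unrestricted class.* Let

$$L=\begin{bmatrix}\epsilon I_2&0\\-G&M\end{bmatrix},\qquad\text{so that}\qquad L_K(u,v)=(\epsilon u,\ M_+(v)-Gu).$$

Then $\|L\|\le1$. Since $M_+^{-1}$ is Lipschitz by Lemma 2.1, the inverse

$$L_K^{-1}(y_1,y_2)=\big(y_1/\epsilon,\ M_+^{-1}(y_2+Gy_1/\epsilon)\big)$$

has Lipschitz constant $O(1/\epsilon)$. The selection matrices have determinants $\epsilon^2\det M_\sigma\ge\epsilon^24^{-q}$, so $V^*=O(\epsilon^{-2})$. By (15), $L_K(s/\epsilon,\phi_\sigma s/\epsilon)=(s,0)$ on $U_\sigma$. Thus (12) holds with $t=\epsilon^{-1}$.

*The symmetric class.* Let

$$L=\begin{bmatrix}\epsilon(I_2+G^TM^{-1}G)&-\sqrt\epsilon\,G^T\\-\sqrt\epsilon\,G&M\end{bmatrix}.$$

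Its quadratic form is

$$\epsilon\|u\|^2+\big\|M^{1/2}(v-\sqrt\epsilon\,M^{-1}Gu)\big\|^2.$$

For small $\epsilon$, the eigenvalues of $L$ therefore lie between a positive multiple of $\epsilon$ and 1. Also $\det L=\epsilon^2\det M$. By Lemma 2.1, the injectivity modulus is at least a positive multiple of $\epsilon$, and $V^*=O(\epsilon^{-2})$. By (15), on $U_\sigma$ we have

$$L_K\big(s/\epsilon,\ \phi_\sigma s/\sqrt\epsilon\big)=\big((I_2+G^TM^{-1}G)s-G^TQ_\sigma\phi_\sigma s,\ \ 0\big).$$

Thus (12) holds with $t=\epsilon^{-1/2}$.

In both cases, take $\epsilon$ to be a sufficiently large constant multiple of $\delta$, so that $L\in\mathcal L(\delta)$. Lemma 6.1 gives (5), and (5) implies $V_m\ge c^2\delta^{-\nu j}V^*$. ∎

**Proof of Corollary 3.1.** Repeat the proof of Lemma 6.1 with $m=1$, $g=2^{q-1}$ and $j=p=q$, and with $\zeta$ deleted. The condition $mg<(1-\alpha)2^q$ holds because $\alpha<1/2$. The point to be covered is now

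$$\Pi_K(h)=\beta(s/\epsilon,\ tQ_\sigma\phi_\sigma s).$$

The sets $C_l$ become convex subsets of the discs, and Lemma 6.2(ii) applies to the family $(Q_\sigma\phi_\sigma)$. The variable $\zeta$ served only to supply $p-j$ further basis vectors, and none are needed. ∎

### 6.3 Linearly dependent constraints.

**Proof of Theorem 3.3.** Let $p=n-2$, and fix an integer $k>mp/(1-\alpha)$. For $i\le p$ and $l\le k$, choose $a_{il}\in\mathbb R^2$ so that $y\mapsto\langle a_{il},(y,1)\rangle$ interpolates $y^{i+1}$ at $y=l-1$ and $y=l$. Let $A_l$ be the matrix with rows $a_{il}^T$. For small $\epsilon$, define

$$K=\{(u,v)\in\mathbb R^2\times\mathbb R^p:\ v\ge\sqrt\epsilon\,A_lu\ \text{ for all }l\},\qquad L=\operatorname{diag}(\epsilon I_2,\tfrac12I_p).$$

By Lemma 2.1, the injectivity modulus is at least $\epsilon/3$, and $V^*=O(\epsilon^{-2})$.

The functions $y^{i+1}$ are strictly convex on $[0,\infty)$. Hence there is a disc $U_l$ around $(l-\frac12,1)$ on which $A_ls\ge0$ and $A_ls\ge A_{l'}s$ for all $l'$. For $s\in U_l$, put

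$$x=(s/\epsilon,\ A_ls/\sqrt\epsilon),\qquad w=\tfrac12(A_l^TA_ls,\ -A_ls/\sqrt\epsilon).$$

Then $x\in K$, and the constraints of the $l$th group are active at $x$. The vector $w$ is the combination of their outer normals with the nonnegative multipliers $A_ls/(2\sqrt\epsilon)$. Therefore

$$L_K(x+w)=Lx+w=(s+\tfrac12A_l^TA_ls,\ 0).$$

Put $\phi_l=A_l/2$ and $t=\epsilon^{-1/2}$. The point $x+w$ differs from $(s/\epsilon,t\phi_ls)$ by a vector bounded independently of $\epsilon$. By the Lipschitz bound in Lemma 2.1, condition (12) holds.

The $i$th entry of the first column of $A_l$ is $l^{i+1}-(l-1)^{i+1}$, a polynomial in $l$ of degree exactly $i$. By the Vandermonde determinant, any $p+1$ of these columns are affinely independent. So every set of more than $p$ indices has rank $p$. Apply Lemma 6.1 with $g=j=p$ and $\epsilon=3\delta$. ∎

### 6.4 Products of a fixed problem.

In a product problem, a set with substantial posterior probability has logarithmic volume at least about the posterior entropy. If the set is convex, it also contains the midpoints of its points. We construct two coupled posterior draws whose midpoint has strictly larger entropy.

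**Proof of Theorem 3.4.** If $L_K$ is linear, then $C^*$ is an ellipsoid, and Proposition 2.1 applies. Assume that $L_K$ is not linear. In Steps 1 and 2, $\Psi$ is the map of a single block.

*Step 1: normalization.* Some two $d$-cells share a facet and carry different matrices of $\Psi$. A linear change of the parameter preserves convexity and ratios of volumes, so we may assume that one of these matrices is $I$. Then $\Psi$ preserves Lebesgue measure.

Rotating the parameter and $Y$ together, we may place the facet in the hyperplane $\{h_2=0\}$, with the matrix $I$ on the side $h_2\le0$. The other matrix is $I+\beta e_2^T$ for some vector $\beta\ne0$. Its determinant is one, so $\beta\perp e_2$. After a further rotation, $\beta=be_1$ with $b>0$.

Thus, near each relative interior point of the facet, $\Psi$ agrees with

$$\psi(h)=h+b\,h_2^+e_1.$$

By homogeneity, for each $R$ there is a point $\theta_*$ with $(\theta_*)_2=0$ such that $\Psi=\psi$ on $\theta_*+RB$.

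Give each block, independently, the prior in (9), with $\tau\ge1$ and $\theta_*$ to be chosen. Let $\pi$ be the product prior. The posterior density of one block is

$$p(h)=(2\pi\kappa)^{-d/2}\exp\big(-\|\Psi(h)-\mu\|^2/(2\kappa)\big),\qquad \tfrac12\le\kappa<1.$$

Put $H_0=\frac d2\log(2\pi e)$. The entropy $H(p)=-\int p\log p$ satisfies

$$H(p)=H_0+\tfrac d2\log\kappa\ge H_0-d/(2\tau^2). \tag{16}$$

*Step 2: increasing the entropy.* Let $a=-(b^2+4)/(2b)$. Call $\mu$ *good* if $|\mu_2|\le1$ and $\Psi=\psi$ on $\mu+(|a|+3)B$. For good $\mu$, put $w_0=\mu-\mu_2e_2+ae_1$, and let $\mathcal Q(h)=\|\psi(h)-\mu\|^2$. The second difference

$$\mathcal Q(w+e_2)+\mathcal Q(w-e_2)-2\mathcal Q(w)$$

is a continuous function of $w-w_0$ that does not otherwise depend on $\mu$. At $w=w_0$ it equals $2ab+b^2+2=-2$. Hence it is at most $-1$ on a ball $D$ centered at $w_0$, whose radius is less than $1/2$ and depends only on $b$. It follows that

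$$\log\frac{p(w+e_2)\,p(w-e_2)}{p(w)^2}\ge\frac12\qquad\text{for }w\in D. \tag{17}$$

On the three disjoint balls $D$ and $D_\pm=D\pm e_2$, we have $p\ge p_0$ for a constant $p_0>0$ depending only on $b$ and $d$. Put $\gamma=p_0/24$, and define a probability density by

$$\tilde p=p+\gamma\,(2\cdot1_D-1_{D_+}-1_{D_-}).$$

The second derivative of $-y\log y$ is at least $-2/p_0$ for $y\ge p_0/2$. Taylor's formula and (17) therefore give

$$H(\tilde p)-H(p)\ge\Big(\frac\gamma2-\frac{6\gamma^2}{p_0}\Big)\operatorname{vol}D=\frac\gamma4\operatorname{vol}D=:\eta.$$

The number $\eta>0$ depends only on $b$ and $d$. If $\mu$ is not good, put $\tilde p=p$.

Now choose $\tau=\max(1,3d/\eta)$. The variable $\mu_2$ is centered normal with variance at most $\tau^2$, so $P(|\mu_2|\le1)>0.48/\tau$. Choose $R$, and with it $\theta_*$, so that $\mu$ is good with probability at least $1/(3\tau)$. By (16),

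$$E[H(\tilde p)]\ge H_0-\frac d{2\tau^2}+\frac\eta{3\tau}\ge H_0+3c_1,\qquad c_1=\frac\eta{18\tau}.$$

The densities $\tilde p$ are uniformly bounded, and so are the integrals $\int\tilde p\,|\log\tilde p|$. Thus the function $\lambda\mapsto E\int\tilde p^{\,1+\lambda}$ equals one at zero and has right derivative $-E[H(\tilde p)]$ there. We may fix $\lambda\in(0,1)$ with

$$E\int\tilde p^{\,1+\lambda}\le e^{-\lambda(H_0+2c_1)}. \tag{18}$$

*Step 3: a coupling.* Given the data, draw a pair $(w,\iota)$ in each block, independently across blocks, as follows.

- If $\mu$ is not good, draw $w$ from $p$ and set $\iota=0$.
- If $\mu$ is good, then with probability $4\gamma\operatorname{vol}D$ draw $w$ uniformly from $D$ and set $\iota=1$. With the remaining probability, draw $w$ from the density proportional to $p-2\gamma(1_{D_+}+1_{D_-})$ and set $\iota=0$.

Take independent uniform signs $\varepsilon,\varepsilon'$ in each block. Let $h$ and $h'$ have blocks $w+\iota\varepsilon e_2$ and $w+\iota\varepsilon'e_2$, respectively. Given the data, each of $h$ and $h'$ has the posterior law. Their midpoint $\bar h$ has independent blocks with densities $\tilde p_1,\dots,\tilde p_k$. Given the data and all the pairs $(w,\iota)$, the vectors $h$ and $h'$ are independent and identically distributed.

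Let $\mathcal E$ be the event that $\operatorname{vol}C_N\le v$, where $v=e^{k(H_0+c_1)}$. Let $\Delta$ be the probability that $\mathcal E$ occurs and $h\in C_N$.

Condition on the data and all the pairs $(w,\iota)$. Some convex piece of $C_N$ carries at least a fraction $1/m$ of the conditional probability that $h\in C_N$. If $h$ and $h'$ both lie in that piece, so does $\bar h$. By conditional independence and Jensen's inequality,

$$P(\bar h\in C_N,\ \mathcal E)\ge\Delta^2/m^2. \tag{19}$$

*Step 4: the volume bound.* On $\mathcal E$, Hölder's inequality gives

$$P(\bar h\in C_N\mid\text{data})\le\Big(v^\lambda\prod_{i=1}^k\int\tilde p_i^{\,1+\lambda}\Big)^{1/(1+\lambda)}.$$

The posterior means of the blocks are independent. Jensen's inequality and (18) therefore yield

$$P(\bar h\in C_N,\ \mathcal E)\le e^{-\lambda c_1k/(1+\lambda)}\le e^{-\lambda c_1k/2}.$$

Put $c=\lambda c_1/8$. By (19), $\Delta\le me^{-2ck}$, which is at most $e^{-ck}$ when $m\le e^{ck}$.

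In our normalization, $V^*$ is the volume of a ball of radius $r$ in $\mathbb R^{dk}$, and $r^2/(dk)\to1$. Stirling's formula gives $V^*=e^{kH_0+o(k)}$. Hence $e^{ck}V^*\le v$ for large $k$, which proves (6).

Finally, consider a locally valid procedure with $m$ pieces. By (6), (7), the reverse Fatou lemma and Markov's inequality,

$$1-\alpha-e^{-ck}\le\int\limsup_NP_{N,h}\big(\operatorname{vol}C_N>e^{ck}V^*\big)\,\pi(dh)\le\frac{\sup_h\limsup_NE_{N,h}[\operatorname{vol}C_N]}{e^{ck}V^*}.$$

This proves the bound on $V_m$. ∎

## Appendix A. Proof of Proposition 5.1.

Let $f^N=f_0-\vartheta_N/\sqrt N$ and $x^N=\Pi_S(z^N)$, and let $f_N$ be the shifted sample average. We use three results of [14], valid under Assumptions 3.1 and 3.2 there.

- The sequence $\sqrt N(f_N-f^N)$ converges weakly in $C^1$ on a compact neighborhood of $x_0$ (Theorem 4.3).
- The local solution is a Lipschitz function of the defining map in the $C^1$ norm (Lemma 3.1).
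- Sample averages of $F$ and $FF^T$ converge uniformly near $x_0$ (Theorem 4.1).

They imply that $z_N$ and $z^N$ lie within $O_p(N^{-1/2})$ of $z_0$, and that $L_N\to L$ and $\Sigma_N\to\Sigma$ in probability.

The Lipschitz constant of $df_N$ is $O_p(1)$ by Assumption 3.1(c) of [14]. Since $z^N-x^N=-f^N(x^N)$, we obtain

$$A_N(z^N)=(f_N-f^N)(x^N)+O_p(N^{-1}).$$

Thus $\sqrt N\,\Sigma_N^{-1/2}A_N(z^N)$ converges weakly to a standard normal vector. This proves the coverage statement.

By (2), $A_N(z_0+v)=A_N(z_0)+(L_N)_K(v)$ for $v$ in a fixed neighborhood of zero. The map $(L_N)_K-L_K$ has Lipschitz constant at most $\|L_N-L\|$. So, with probability tending to one, $(L_N)_K$ is a homeomorphism with injectivity modulus at least $\delta-o_p(1)$. If $L+L^T$ is positive definite, then $L_N$ is also monotone with probability tending to one.

Since $A_N(z_N)=0$, the constraint $\|z-z_N\|\le N^{-1/3}$ only discards points outside that neighborhood, with probability tending to one. On this event,

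$$\sqrt N(R_N^*-z_0)=\Psi_N^{-1}(Y_N+rB),\qquad\Psi_N=\Sigma_N^{-1/2}(L_N)_K,\qquad Y_N=-\sqrt N\,\Sigma_N^{-1/2}A_N(z_0).$$

This is the region $C^*$ for the triple $(K,L_N,\Sigma_N)$. After translation by $-z_0$, each of its pieces lies in an $n$-cell of $K$. The bounds $\operatorname{vol}C^*\le V^*$, (10) and (11) hold for every value of $Y$, and the values of $V^*$ and $\omega$ for $(K,L_N,\Sigma_N)$ converge in probability to those for $(K,L,\Sigma)$. The grouping used in Section 5.2 is one of those over which $R_N^m$ minimizes. Both volume bounds follow. ∎
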